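\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\Xb}{\bar X}

\begin{document}

\title{\bf Nuclear Norm Estimation of Panel Regression Models:\\ A Sharp Design Condition and the Exact Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the nuclear norm regularized and nuclear norm minimizing estimators of Moon and Weidner for panel regressions with interactive fixed effects. We give one condition on the regressors under which both estimators attain the rate $\sqrt{\min(N,T)}$. It is strictly weaker than restricted strong convexity, and it allows regressors of any rank and panels of any shape. For i.i.d.\ errors with four moments, the condition is also necessary for this rate to hold over all interactive effects with given factor and loading spaces. For such errors we determine the leading term of the estimation error for every factor strength and every penalty of at most the order of the noise, including zero. This term is non-random and solves a noise-free problem with an explicit loss function.
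\\
{\sc Keywords: Interactive Fixed Effects, Nuclear Norm, Weak Factors, Regularization Bias, Random Matrices}
\end{abstract}

\section{Introduction}

Let the $N\times T$ matrix of outcomes $Y$ be generated by
\begin{align}
 Y=\beta_0\cdot X+\Gamma_0+E,\qquad \beta\cdot X:=\sum_{k=1}^K\beta_kX_k,\qquad \Gamma_0=\lambda_0f_0' .
\end{align}
The regressors $X_k$ are observed. The errors $E$ and the non-random interactive effects $\Gamma_0$, of rank $R_0$, are not. In asymptotic statements $K$ and $R_0$ are fixed and $n:=\min(N,T)\to\infty$.

We write $s_1(A)\ge s_2(A)\ge\dots$ for the singular values of $A$, and $\|A\|_1$, $\|A\|_2$, $\|A\|_\infty$ for its nuclear, Frobenius and spectral norms. We put $\langle A,B\rangle=\Tr(A'B)$, and $q(A)=\sum_{r\le n}q(s_r(A))$ for an even function $q$. The abbreviation wpa1 stands for ``with probability approaching one''.

The least squares estimator of \cite{Bai} solves a non-convex problem. \cite{MW}, henceforth MW, propose a convex alternative. For $\psi\ge0$ let $g_\psi(s)=s^2/(2\psi)$ if $|s|<\psi$, and $g_\psi(s)=|s|-\psi/2$ otherwise. Their estimator is
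\begin{align}
 \widehat\beta_\psi\in\argmin_{\beta\in\R^K}\; g_\psi\!\left(\frac{Y-\beta\cdot X}{\sqrt{NT}}\right).
\end{align}
For $\psi>0$, it is the first component of a minimizer $(\widehat\beta_\psi,\widehat\Gamma_\psi)$ of $\frac1{2NT}\|Y-\beta\cdot X-\Gamma\|_2^2+\frac{\psi}{\sqrt{NT}}\|\Gamma\|_1$. For $\psi=0$ it minimizes $\|Y-\beta\cdot X\|_1$ and is denoted by $\widehat\beta_*$. This last estimator needs neither a tuning parameter nor a bound on $R_0$.

The main result of MW is the rate $O_P(\psi+n^{-1/2})$, which they prove in three separate situations. Their Theorem~1 needs all regressors to have bounded rank. Their Theorem~2 needs restricted strong convexity and $\sqrt n\,\psi\to\infty$. Their Theorem~3 treats $\widehat\beta_*$ with one high-rank regressor, for $N>T$, under high-level conditions on the singular vectors of $E$.\footnote{Their supplement states a version for several high-rank regressors, without proof.} That the rate cannot be improved is inferred there from simulations.

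The first contribution of this paper is a single condition on the regressors that covers all three situations, and designs that fall under none of them. Under it, the rate holds for all penalties above a fixed multiple of the noise level, with no new assumption on the errors (Theorem~\ref{th:large}). It holds for all $\psi\ge0$ if the errors are exchangeable in one panel dimension or symmetric (Theorem~\ref{th:all}). Square panels are included.

The second contribution is to show that the condition is sharp. With i.i.d.\ errors and non-collinear regressors, it is necessary and sufficient for $\sqrt n$-consistency over all $\Gamma_0$ with given column and row spaces (Theorem~\ref{th:exact}).

The third contribution is the leading term of the error, also in Theorem~\ref{th:exact}. Up to $o_P(n^{-1/2})$, the only effect of the noise is to replace $g_\psi$ by another convex loss, which we compute. The result holds for weak and strong factors alike. With strong factors it gives a closed-form bias (Corollary~\ref{cor:bias}).

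Two papers that follow MW are closest to this one. \cite{BG} allow approximately low-rank effects and use a compatibility constant on a cone in place of restricted strong convexity. Their penalty exceeds the noise level. \cite{FLP} derive the shrinkage bias of $\widehat\beta_\psi$ and remove it. Their main guarantees concern a binary treatment, a penalty above the noise level by a logarithmic factor, and factors well above the noise level, under tangent space conditions that they show by example cannot be dropped. Neither analysis covers $\widehat\beta_*$. Other estimators converge faster under further assumptions, such as a known bound on $R_0$ together with high-rank regressors; see \cite{Zhu} and \cite{AWZ}. We do not improve on those rates. Our subject is the convex estimators themselves.

On the technical side, the effect of finitely many spikes on spectral statistics with analytic test functions is known \citep{PMC,JCL}. We need perturbations of unrestricted rank, and a test function whose kink lies at the edge of the spectrum when $N=T$. Borrowed arguments are credited where they are used.

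Section~\ref{sec:sep} introduces the design condition. Section~\ref{sec:cons} gives the convergence rates, Section~\ref{sec:exact} the exact bias and the converse, and Section~\ref{sec:conc} concludes. The appendix contains all proofs.

\section{Separation of Regressors and Factors}\label{sec:sep}

Let $\P_\lambda$ project onto the column span of $\lambda$, let $\M_\lambda=I-\P_\lambda$, and put
\[
 \Xb_k=X_k/\sqrt{NT},\qquad A^\parallel=\P_{\lambda_0}A\P_{f_0},\qquad A^\perp=\M_{\lambda_0}A\M_{f_0}.
\]

\begin{assumption}[\bf Separation]\label{ass:S}
There are constants $\kappa\in(0,1]$ and $C_X<\infty$ such that, for all large $n$, every $A=\alpha\cdot\Xb$ with $\|\alpha\|=1$ satisfies
\begin{align}\label{S}
 \|A\|_2\le C_X,\qquad g_\kappa(A^\perp)\ge\|A^\parallel\|_1+\kappa .
\end{align}
\end{assumption}

The function $g_\kappa$ is decreasing in $\kappa$, so the condition becomes weaker as $\kappa$ falls. MW obtain identification from the inequality $\|A^\perp\|_1>\|A^\parallel\|_1$. In \eqref{S}, the small singular values of $A^\perp$ are instead counted quadratically. Section~\ref{sec:exact} explains why: the noise smooths the loss at the origin even when $\psi=0$.

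\begin{proposition}\label{prop:suff}
Let $\|\alpha\cdot\Xb\|_2\le C_X\|\alpha\|$ for all $\alpha$. Each of the following conditions, with a constant $c>0$, implies Assumption~\ref{ass:S}.
\begin{itemize}
\item[(i)] The regressors form two groups, one of which may be empty. Those in the first group have bounded rank, and their combinations $A=\alpha\cdot\Xb$ satisfy $\|A^\perp\|_1-\|A^\parallel\|_1\ge c\|\alpha\|$. Combinations of those in the second group satisfy $\|A^\perp\|_1\ge c\sqrt n\,\|\alpha\|$.
\item[(ii)] $\|\alpha\cdot\Xb\|_2\ge c\|\alpha\|$ for all $\alpha$, and restricted strong convexity holds:
\[
 \min_\alpha\|\Theta-\alpha\cdot\Xb\|_2\ge c\|\Theta\|_2\quad\text{whenever}\quad\|\Theta^\perp\|_1\le3\|\Theta-\Theta^\perp\|_1 .
\]
\end{itemize}
\end{proposition}

The two requirements in (i) are the design conditions of Theorems~1 and~3 in MW, and (ii) is that of their Theorem~2. Assumption~\ref{ass:S} is strictly weaker than each of these, as their own simulation design shows.

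\begin{example}\label{ex}
The Monte Carlo design of MW has two factors with i.i.d.\ $\mathcal N(0,1)$ entries, and loadings with i.i.d.\ $\mathcal N(1,1)$ entries. The regressor $X_1$ is an intercept, and $X_2$ is an i.i.d.\ normal matrix plus a matrix of bounded rank. Regressing a constant on $\lambda_0$ gives an uncentered $R^2$ that tends to $2/3$. For $f_0$ it tends to $0$. Hence, in probability,
\[
 \|\Xb_1^\parallel\|_1\to0,\qquad\|\Xb_1^\perp\|_1\to\sqrt{1/3},\qquad\|\Xb_1-\Xb_1^\perp\|_1\to\sqrt{2/3}.
\]
Restricted strong convexity therefore fails at $\Theta=\Xb_1$. Theorems~1 and~3 of MW do not apply either, because one regressor has high rank and the other has rank one. Condition (i) of Proposition~\ref{prop:suff} holds wpa1.
\end{example}

\section{Consistency of $\widehat\beta_\psi$ and $\widehat\beta_*$}\label{sec:cons}

All results hold for every choice of minimizer. Those in this section place no restriction on the size of $\Gamma_0$.

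\subsection{Penalties Above the Noise Level}

The first result is deterministic. Let
\[
 \delta=\frac{\|E\|_\infty}{\sqrt{NT}},\qquad \zeta=\frac1{NT}\Big(\sum_{k}\langle X_k,E\rangle^2\Big)^{1/2}.
\]

\begin{theorem}\label{th:large}
Fix $N$ and $T$, and let the realized regressors satisfy \eqref{S} for all unit vectors $\alpha$. If $\psi>0$ and $\psi\ge\frac2\kappa\big[(\kappa+3C_X\sqrt{R_0})\,\delta+\zeta\big]$, then
\[
 \|\widehat\beta_\psi-\beta_0\|\le\frac{\max(2,8R_0)}{\kappa}\,\psi,\qquad
 \frac{\|\widehat\Gamma_\psi-\Gamma_0\|_2}{\sqrt{NT}}\le C\psi,
\]
where $C$ depends only on $\kappa$, $C_X$ and $R_0$.
\end{theorem}

The assumptions of Theorem~2 in MW give $\delta+\zeta=O_P(n^{-1/2})=o_P(\psi)$, and by Proposition~\ref{prop:suff}(ii) they give \eqref{S} wpa1. Their theorem is thus a special case. In particular, predetermined regressors are allowed.

\subsection{Arbitrary Penalties}

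For smaller penalties we take the regressors to be non-random. Strictly exogenous regressors are covered by conditioning.

\begin{theorem}\label{th:all}
Let the regressors be non-random and satisfy Assumption~\ref{ass:S}, and let $\|E\|_\infty=O_P(\sqrt{\max(N,T)})$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] The rows of $E$ are exchangeable.
\item[(b)] The columns of $E$ are exchangeable.
\item[(c)] The law of $E$ is unchanged when any row or column is multiplied by $-1$, and $\max_{k,i,t}|X_{k,it}|=o(\sqrt{\max(N,T)})$.
\end{itemize}
Then, for every non-random sequence $\psi\ge0$,
\[
 \|\widehat\beta_\psi-\beta_0\|=O_P\Big(\psi+\frac1{\sqrt{\min(N,T)}}\Big).
\]
In particular $\sqrt{\min(N,T)}\,(\widehat\beta_*-\beta_0)=O_P(1)$.
\end{theorem}

Case (a) allows skewness, serial dependence and variances that change over time, limited only by the bound on $\|E\|_\infty$. Case (b) does the same for the cross-section. Case (c) includes independent symmetric errors whose variances depend on both $i$ and $t$. These primitive conditions take the place of the high-level conditions in Theorem~3 of MW; the two sets of conditions are not nested.

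The proof in MW obtains curvature of the nuclear norm from directions orthogonal to the columns of $E$. A square panel has no such directions. We use directions that rotate the singular vectors of $E$ as well (Lemma~\ref{lem:curv}), and so need no condition on $N/T$.

The iteration in Section~4 of MW requires only a convergence rate of its starting value. Under their remaining assumptions it can therefore be started at $\widehat\beta_*$ in every design covered by Theorem~\ref{th:all}, including Example~\ref{ex}.

\section{Exact Bias and Necessity of Separation}\label{sec:exact}

\begin{assumption}\label{ass:iid}~
\begin{itemize}
\item[(i)] The $E_{it}$ are i.i.d.\ from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment.
\item[(ii)] The regressors are non-random. There are constants $c,C_X>0$ with $c\le\|A^\perp\|_2\le\|A\|_2\le C_X$ for all $A=\alpha\cdot\Xb$, $\|\alpha\|=1$.
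\item[(iii)] $N\ge T$ and $T/N\to\gamma\in[0,1]$.
\item[(iv)] $\psi\ge0$ is non-random, and $\tau_n:=\sqrt T\psi/\sigma\to\tau\in[0,\infty)$.
\end{itemize}
\end{assumption}

Part (ii) is the usual non-collinearity condition. It follows from Assumption~\ref{ass:S}, since $g_\kappa(s)\le s^2/(2\kappa)$. Part (iii) can always be arranged by transposing and passing to subsequences.

\subsection{The Effective Loss Function}

Let $J_k(\ell)$ be the $k\times(k+1)$ bidiagonal matrix with diagonal $(\ell,1,\dots,1)$ and all superdiagonal entries equal to $\sqrt\gamma$.\footnote{This matrix is suggested by the bidiagonal form of a Gaussian matrix, see \cite{DE}.} Define
\begin{align}\label{phi}
 \phi(\theta)=\lim_{k\to\infty}\Big[g_\tau\big(J_k(\sqrt{1+\theta^2})\big)-g_\tau\big(J_k(1)\big)\Big],
 \qquad a=\int\frac{y}{\max(\sqrt y,\tau)}\,d\mu(y),
\end{align}
where $\mu$ is the Marchenko--Pastur law with ratio $\gamma$ and mean one. Lemma~\ref{lem:phi} shows that the limit exists, that $\phi$ is convex, and that $\phi(\theta)\sim a\theta^2/2$ at zero and $\phi(\theta)\sim\theta$ at infinity. For $\tau=0$,
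\begin{align}\label{phi0}
 \phi(\theta)=\frac1\pi\int_0^1\frac{\theta^2}{1+\theta^2x}\sqrt{\frac{(1-x)(1-\gamma x)}{x}}\;dx .
\end{align}
This equals $\sqrt{1+\theta^2}-1$ for $\gamma=0$, and $\frac2\pi[(\theta+\theta^{-1})\arctan\theta-1]$ for $\gamma=1$.

\begin{proposition}\label{prop:add}
Let Assumption~\ref{ass:iid}(i), (iii) and (iv) hold, and put $Z=E/(\sigma\sqrt N)$. Let $B$ be a non-random sequence of matrices with $\sum_{r>R_0}s_r(B)^2=O(1)$. Then
\[
 g_{\tau_n}(Z+B)=g_{\tau_n}(Z)+\phi(B)+o_P(1).
\]
\end{proposition}

The matrix $B$ may have full rank, and its leading singular values may diverge. The individual singular values of $Z+B$ do not split into a noise part and a signal part, but the objective function does.

\subsection{The Limit of the Estimators}

Define the non-random vector
\begin{align}
 \beta^\circ=\argmin_{\beta\in\R^K}\;\phi\!\left(\frac{\Gamma_0-(\beta-\beta_0)\cdot X}{\sigma\sqrt N}\right).
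\end{align}

\begin{theorem}\label{th:exact}
Let Assumption~\ref{ass:iid} hold.
\begin{itemize}
\item[(i)] If Assumption~\ref{ass:S} holds, then $\sqrt T(\beta^\circ-\beta_0)=O(1)$ and $\sqrt T(\widehat\beta_\psi-\beta^\circ)=o_P(1)$.
\item[(ii)] Suppose Assumption~\ref{ass:S} fails. Then $\Gamma_0$ can be replaced by a matrix with the same column and row spaces, and with all non-zero singular values equal to $\sqrt{NT}$, such that $\sqrt T\|\widehat\beta_\psi-\beta_0\|\to_P\infty$ along a subsequence.
\end{itemize}
\end{theorem}

Assumption~\ref{ass:S} involves $\Gamma_0$ only through its column and row spaces. It is therefore equivalent to $\sqrt T$-consistency for all interactive effects with those spaces. The failure in (ii) occurs with ordinary strong factors.

The formula simplifies when the factors dominate the noise. Let $\Gamma_0=USV'$ be the compact singular value decomposition, and put $b_k=\langle UV',\Xb_k\rangle$ and $\Sigma_{kl}=\langle\Xb_k^\perp,\Xb_l^\perp\rangle$.

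\begin{corollary}\label{cor:bias}
Let Assumptions~\ref{ass:S} and~\ref{ass:iid} hold, and let $s_{R_0}(\Gamma_0)/\sqrt N\to\infty$. Then
\[
 \sqrt T(\widehat\beta_\psi-\beta_0)=\sigma\,\argmin_{h\in\R^K}\big\{\phi(h\cdot\Xb^\perp)-h'b\big\}+o_P(1).
\]
This is $o_P(1)$ if and only if $b\to0$. If also $\|\Xb_k^\perp\|_\infty\to0$ for all $k$, then
\begin{align}\label{bias}
 \sqrt T(\widehat\beta_\psi-\beta_0)=\frac\sigma a\,\Sigma^{-1}b+o_P(1).
\end{align}
\end{corollary}

The corollary proves that the rate found by MW is exact unless $b\to0$. For $\tau\ge1+\sqrt\gamma$ we have $a=1/\tau$. The bias in \eqref{bias} is then $\psi\Sigma^{-1}b$, in agreement with the debiasing formula of \cite{FLP}. That expression vanishes at $\psi=0$, whereas the true bias does not.

Since $a$ is non-increasing in $\tau$, the bias in \eqref{bias} is smallest for $\widehat\beta_*$. In a square panel $\widehat\beta_*$ has $a=8/(3\pi)$. The level $\psi\approx2\|E\|_\infty/\sqrt{NT}$ targeted by the tuning rule of MW corresponds to $\tau=4$ and $a=1/4$. The bias at that level is $32/(3\pi)\approx3.4$ times as large.

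\section{Conclusions}\label{sec:conc}

One inequality on the regressors determines whether nuclear norm estimators of the panel regression model attain the rate $\sqrt{\min(N,T)}$. Their leading error is the bias of a noise-free problem with a smoothed loss. Our converse and our bias formula are proved for i.i.d.\ errors. For penalties below the noise level, we have not treated predetermined regressors, or errors that are both skewed and heteroskedastic in both dimensions.

\appendix
\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}\setcounter{lemma}{0}

\subsection{Preliminaries}

The letter $C$ denotes constants that do not depend on $N$ and $T$. We use the scaling $g_\tau(\rho A)=\rho\,g_{\tau/\rho}(A)$ for $\rho>0$, and the representations (MW, Lemma~S.1 and its proof)
\begin{align}\label{dual}
 g_\tau(A)=\min_S\Big\{\frac{\|A-S\|_2^2}{2\tau}+\|S\|_1\Big\}=\max_{\|B\|_\infty\le1}\Big\{\langle B,A\rangle-\frac\tau2\|B\|_2^2\Big\}.
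\end{align}
The first requires $\tau>0$. If $A=\sum s_ru_rv_r'$ with all $s_r>0$, the maximum is attained at $W_\tau(A)=\sum\frac{s_r}{\max(s_r,\tau)}u_rv_r'$, and the minimum at $A-\tau W_\tau(A)$. The map $W_\tau$ is equivariant under orthogonal transformations of rows and columns. For $\tau>0$ it is the gradient of $g_\tau$. The remainder
\[
 \Rem_\tau(Z,D)=g_\tau(Z+D)-g_\tau(Z)-\langle W_\tau(Z),D\rangle
\]
is non-negative and convex in $D$.

\begin{lemma}\label{lem:basic}
Let $q$ be even, convex and 1-Lipschitz, with $q(0)=0$. Let $P$ and $Q$ be orthogonal projectors of rank at most $r$, and let $L=PLQ$.
\begin{itemize}
\item[(i)] $q(A)$ is convex in $A$, and $|q(A+B)-q(A)|\le\|B\|_1$.
\item[(ii)] $q(A)\ge q(PAQ)+q((I-P)A(I-Q))$.
\item[(iii)] $|q(L+A)-q(L)-q(A)|\le4r\|A\|_\infty$.
\item[(iv)] If $PAQ=0$, then $s_j(L)^2\le s_j(L+A)^2\le s_j(L)^2+2\|A\|_\infty^2$ for all $j$.
\end{itemize}
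\end{lemma}

For $q=g_\tau$, the inequalities in (i) and (ii) are in Lemma~S.2 of MW.

\begin{proof}[\bf Proof]
Convexity holds for every even convex $q$ \citep{Lewis}. The bound in (i) follows from Mirsky's inequality $\sum_j|s_j(A+B)-s_j(A)|\le\|B\|_1$.

Let $A_1=(I-P)A(I-Q)$. Then $PAQ+A_1$ is the average of $A$ and $(2P-I)A(2Q-I)$, which have the same singular values. This gives (ii). Part (iii) follows from (i), from $q(L+A_1)=q(L)+q(A_1)$, and from $\|A-A_1\|_1\le2r\|A\|_\infty$.

The lower bound in (iv) holds because $L=P(L+A)Q$. For the upper bound, use $(L+A)'(L+A)\preceq(L+PA)'(L+PA)+\|A\|_\infty^2I$ and $(L+PA)(L+PA)'=LL'+PAA'P$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sep}}

\begin{proof}[\bf Proof of Proposition~\ref{prop:suff}]
Let $A=\alpha\cdot\Xb$ with $\|\alpha\|=1$. Note that $\|A^\parallel\|_1\le\sqrt{R_0}C_X$.

\# \underline{Part (i):} Split $\alpha=(\alpha_1,\alpha_2)$ by group, and let $r$ bound the sum of the ranks in the first group. Since $g_\kappa(B)\ge\sum_{j\le r}s_j(B)-r\kappa/2$ for every $B$,
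\[
 g_\kappa(A^\perp)-\|A^\parallel\|_1\ge c\|\alpha_1\|-(r+R_0)C_X\|\alpha_2\|-r\kappa/2 .
\]
For a small fixed $\epsilon>0$ and all small $\kappa$, this exceeds $\kappa$ whenever $\|\alpha_2\|\le\epsilon$. If $\|\alpha_2\|>\epsilon$, then $\|A^\perp\|_1\ge c\epsilon\sqrt n/2$ for large $n$. Jensen's inequality then gives, for large $n$,
\[
 g_\kappa(A^\perp)\ge n\,g_\kappa\big(c\epsilon/(2\sqrt n)\big)=c^2\epsilon^2/(8\kappa).
\]
This exceeds $\sqrt{R_0}C_X+\kappa$ for small $\kappa$.

\# \underline{Part (ii):} Suppose $A$ violates the second inequality in \eqref{S}. By \eqref{dual} there is $S=S^\perp$ with $\|S\|_1+\|A^\perp-S\|_2^2/(2\kappa)<\|A^\parallel\|_1+\kappa$. Shrink $S$ to a multiple $S_1$ with $\|S_1\|_1\le\|A^\parallel\|_1$ and $\|S-S_1\|_1\le\kappa$. Then $\Theta=A-A^\perp+S_1$ satisfies $\|\Theta^\perp\|_1\le\|A^\parallel\|_1\le\|\Theta-\Theta^\perp\|_1$, and
\[
 \|\Theta-A\|_2\le\epsilon_\kappa:=\kappa+\big[2\kappa(\sqrt{R_0}C_X+\kappa)\big]^{1/2}.
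\]
Restricted strong convexity gives $\epsilon_\kappa\ge c(c-\epsilon_\kappa)$, which is false for small $\kappa$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cons}}

\begin{proof}[\bf Proof of Theorem~\ref{th:large}]
Write $\widehat\beta_\psi-\beta_0=\rho\alpha$ with $\rho\ge0$ and $\|\alpha\|=1$. Put
\[
 A=\alpha\cdot\Xb,\quad p=\|A^\parallel\|_1,\quad\Theta=\frac{\widehat\Gamma_\psi-\Gamma_0}{\sqrt{NT}},\quad H=\rho A+\Theta,\quad\epsilon=\frac\delta\psi\le\frac12 .
\]
As in \cite{NRWY}, we compare the objective at the minimizer with its value at the truth. By Lemma~\ref{lem:basic}(ii), $(\|\widehat\Gamma_\psi\|_1-\|\Gamma_0\|_1)/\sqrt{NT}\ge\|\Theta^\perp\|_1-\|\Theta^\parallel\|_1$. Hence
\[
 \frac{\|H\|_2^2}{2\psi}+\|\Theta^\perp\|_1\le\|\Theta^\parallel\|_1+\epsilon\|\Theta\|_1+\frac{\rho\zeta}\psi .
\]
We have $\|\Theta^\parallel\|_1\le\rho p+\sqrt{R_0}\|H\|_2$ and $\|\Theta\|_1\le\|\Theta^\perp\|_1+\sqrt{2R_0}(\|H\|_2+\rho C_X)$. Also $2\sqrt{R_0}\|H\|_2\le\|H\|_2^2/(4\psi)+4R_0\psi$. Therefore
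\begin{align}\label{basicineq}
 \frac{\|H\|_2^2}{4\psi}+(1-\epsilon)\|\Theta^\perp\|_1\le\rho\Big(p+\epsilon\sqrt{2R_0}C_X+\frac\zeta\psi\Big)+4R_0\psi .
\end{align}
Since $\rho A^\perp=H^\perp-\Theta^\perp$, the left side is at least $(1-\epsilon)g_{2\psi}(\rho A^\perp)$ by \eqref{dual}. If $\rho\ge2\psi/\kappa$, this is at least $(1-\epsilon)\rho g_\kappa(A^\perp)\ge(1-\epsilon)\rho(p+\kappa)$. With $p\le\sqrt{R_0}C_X$ we then obtain
\[
 \rho\big[\kappa-\epsilon(\kappa+3C_X\sqrt{R_0})-\zeta/\psi\big]\le4R_0\psi .
\]
The bracket is at least $\kappa/2$, which proves the bound on $\rho$. Inserting that bound in \eqref{basicineq} gives $\|H\|_2\le C\psi$, and hence $\|\Theta\|_2\le C\psi$.
\end{proof}

\begin{lemma}\label{lem:curv}
Let $\tau\ge0$ and $W=W_\tau(Z)$, and let $\nu>0$ satisfy $\nu\ge\|Z+D\|_\infty+2\tau$. Then
\[
 \Rem_\tau(Z,D)\ge\frac{\|D\|_2^2-2\Tr[(W'D)^2]}{8\nu}.
\]
\end{lemma}

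\begin{proof}[\bf Proof]
Let $B(v)$ solve $\dot B=D-BD'B$ with $B(0)=W$. This is the classical flow of M\"obius transformations of the matrix unit ball \citep{Harris}. The matrix $S=I-B'B$ satisfies $\dot S=-SD'B-B'DS$. Thus $S(v)=G(v)'S(0)G(v)$, where $\dot G=-GD'B$ and $G(0)=I$. It follows that $\|B(v)\|_\infty\le1$, and that the solution exists for all $v\ge0$.

By \eqref{dual}, $g_\tau(Z+D)\ge F(v):=\langle B,Z+D\rangle-\frac\tau2\|B\|_2^2$, and $F(0)=g_\tau(Z)+\langle W,D\rangle$. The matrix $Z_+=Z-\tau W$ satisfies $WZ_+'W=Z_+$. Hence $\langle\dot B(0),Z_+\rangle=\langle D,Z_+-WZ_+'W\rangle=0$, and
\[
 F'(0)=\langle\dot B(0),D\rangle=\|D\|_2^2-\Tr[(W'D)^2].
\]
Moreover $\|\dot B\|_2\le2\|D\|_2$ and $\|\ddot B\|_1=\|\dot BD'B+BD'\dot B\|_1\le4\|D\|_2^2$. Therefore
\[
 F''=\langle\ddot B,Z+D-\tau B\rangle-\tau\|\dot B\|_2^2\ge-4\nu\|D\|_2^2 .
\]
Taylor's formula at $v=1/(4\nu)$ gives the claim.
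\end{proof}

\begin{lemma}\label{lem:perm}
Let $\Pi$ be a uniformly distributed $k\times k$ permutation matrix, $k\ge2$, and let $A,B$ be fixed $k\times k$ matrices. Then $\E[\Tr(\Pi A)]^2\le3\|A\|_\infty^2$. Moreover, each of
\[
 \Tr(\Pi A\Pi B)\qquad\text{and}\qquad\Tr(\Pi A\Pi'B)-k^{-1}\Tr A\,\Tr B
\]
has second moment at most $12\|A\|_\infty^2\|B\|_2^2$.
\end{lemma}

\begin{proof}[\bf Proof]
The mean of $\Tr(\Pi A)$ is $\mathbf 1'A\mathbf 1/k$, and its variance is at most $\|A\|_2^2/(k-1)$ \citep{Hoeffding}. This gives the first claim.

Let $w_{ij}=e_i-e_j$, so that $T_{ij}=I-w_{ij}w_{ij}'$ is a transposition. The random transposition walk has spectral gap $2/k$ \citep{DS}. That is, for every $F$,
\[
 \Var F(\Pi)\le\frac1{2k}\sum_{i<j}\E[F(T_{ij}\Pi)-F(\Pi)]^2 .
\]
For both statistics the increment equals $\Tr[A_1(T_{ij}B_1T_{ij}-B_1)]$, with $(A_1,B_1)=(\Pi A,\Pi B)$ and $(\Pi A\Pi',B)$ respectively. Its modulus is at most $\sqrt2\|A\|_\infty(\|B_1w_{ij}\|+\|B_1'w_{ij}\|)$. Since $\sum_{i<j}w_{ij}w_{ij}'\preceq kI$, both variances are at most $4\|A\|_\infty^2\|B\|_2^2$.

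For the means, we have
\[
 \E(\Pi A\Pi)_{il}=\frac{A_{li}}k+\frac1{k(k-1)}\sum_{j\ne l,\;m\ne i}A_{jm},
\]
which is at most $2\|A\|_\infty/k$ in modulus. The matrix $\E\,\Pi A\Pi'-k^{-1}(\Tr A)I$ has zero diagonal, and its other entries equal $(\mathbf 1'A\mathbf 1-\Tr A)/(k(k-1))$. Both matrices thus have squared Frobenius norm at most $8\|A\|_\infty^2$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:all}]
Put $\eta=\psi+n^{-1/2}$, $\tau=\psi/\eta\le1$, $Z=E/(\eta\sqrt{NT})$, $L=\Gamma_0/(\eta\sqrt{NT})$ and $W=W_\tau(Z)$. Then $\|Z\|_\infty=O_P(1)$, and $(\widehat\beta_\psi-\beta_0)/\eta$ minimizes the convex function $F(h)=g_\tau(L+Z-h\cdot\Xb)$. It suffices to show that $F(\rho\alpha)>F(0)$ for all unit vectors $\alpha$, with limiting probability arbitrarily close to one when the constant $\rho$ is large.

\# \underline{Step 1: Splitting the regressors.} Fix $\epsilon\in(0,\kappa/8]$. We have $\sum_m\sum_ks_m(\Xb_k)^2\le KC_X^2$, while $\sum_m(R_0+Km)^{-1}=\infty$. So there is $m\ge1$, bounded uniformly in $N$ and $T$, such that $r=R_0+Km$ satisfies $r\sum_ks_m(\Xb_k)^2\le\epsilon^2$.

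Let $P_1$ project onto the span of $\lambda_0$ and the first $m$ left singular vectors of all $\Xb_k$. Define $P_2$ in the same way from $f_0$ and the right singular vectors, and let $M_j=I-P_j$. Both $P_j$ have rank at most $r$. For $A=\alpha\cdot\Xb$ with $\|\alpha\|=1$, put
\[
 S=(P_1-\P_{\lambda_0})A(P_2-\P_{f_0}),\qquad D=M_1AM_2 .
\]
The matrices $M_1A$, $AM_2$ and $D$ have spectral norm at most $\epsilon/\sqrt r$. The two remaining blocks of $A^\perp$ therefore have Frobenius norm at most $\epsilon$ each. By \eqref{S} and \eqref{dual},
\begin{align}\label{split}
 \|A^\parallel\|_1+\kappa\le\|S\|_1+\frac{\|D\|_2^2+2\epsilon^2}{2\kappa}.
\end{align}

\# \underline{Step 2: A lower bound on the objective.} Apply Lemma~\ref{lem:basic}(ii) with $(P_1,P_2)$ and then with $(\P_{\lambda_0},\P_{f_0})$, as in Lemma~S.3 of MW. Use part (i) to remove $Z$ from the two blocks of rank at most $r$, and to replace $M_1ZM_2$ by $Z$. This gives
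\[
 F(\rho\alpha)\ge g_\tau(L)-\rho\|A^\parallel\|_1+\rho\|S\|_1-\frac{r\tau}2+g_\tau(Z-\rho D)-4r\|Z\|_\infty .
\]
By part (iii), $F(0)\le g_\tau(L)+g_\tau(Z)+4r\|Z\|_\infty$.

On the event $\|Z\|_\infty+2\le\rho\kappa/8$, Lemma~\ref{lem:curv} applies to $-\rho D$ with $\nu=\rho\kappa/4$. It yields
\[
 \frac{g_\tau(Z-\rho D)-g_\tau(Z)}\rho\ge-\langle W,D\rangle+\frac{\|D\|_2^2-2\Tr[(W'D)^2]}{2\kappa}.
\]
When we combine these bounds with \eqref{split}, the terms in $\|D\|_2^2$ cancel. We obtain
\begin{align}\label{master}
 \frac{F(\rho\alpha)-F(0)}\rho\ge\kappa-\frac{\epsilon^2+\Xi}\kappa-\frac{r(8\|Z\|_\infty+1)}\rho,
\end{align}
where $\Xi=\sup_{\|\alpha\|=1}\big(|\Tr H|+|\Tr(H^2)|\big)$ and $H=WD'$.

\# \underline{Step 3: Bounding $\Xi$.} We show that $\E\,\Xi\le C\sqrt\epsilon+o(1)$, with $C$ independent of $\epsilon$. The two traces are a linear and a quadratic form in $\alpha$. By polarization it suffices to bound their expected moduli for each fixed unit vector. Note that $\|H\|_\infty\le\epsilon$ and $\|H\|_2\le C_X$.

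In case (a), $H$ has the same law as $\Pi H$ for an independent uniform permutation $\Pi$. Lemma~\ref{lem:perm} then gives the bound $C\epsilon$. Case (b) is case (a) for the transposed model.

In case (c), averaging over the signs of the rows gives
\[
 \E(\Tr H)^2=\E\sum_iH_{ii}^2,\qquad
 \E\Big(\sum_{i\ne j}H_{ij}H_{ji}\Big)^2=2\,\E\sum_{i\ne j}H_{ij}^2H_{ji}^2\le2\epsilon^2C_X^2 .
\]
Averaging over the signs of the columns gives $\E\sum_iH_{ii}^2=\E\sum_{i,t}W_{it}^2D_{it}^2$. Let $G=W\circ W\circ D$ be the entrywise product. Schur's inequality gives $\|G\|_\infty\le\|D\|_\infty\le\epsilon/\sqrt r$. Also $\sum|G_{it}|\le\|W\|_2\|D\|_2\le\sqrt n\,C_X$ and $\|A-D\|_1\le\sqrt{2r}\,C_X$. Hence
\[
 \sum_{i,t}W_{it}^2D_{it}^2=\langle G,A\rangle-\langle G,A-D\rangle\le C_X\sqrt n\max_{i,t}|A_{it}|+\sqrt2\,C_X\epsilon .
\]
The first term is $o(1)$ by assumption, and the bound on $\E\,\Xi$ follows.

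To finish, choose $\epsilon$ small and then $\rho$ large in \eqref{master}, and use Markov's inequality.
\end{proof}

\subsection{Proofs for Section~\ref{sec:exact}}

From now on Assumption~\ref{ass:iid}(i), (iii) and (iv) hold, and $Z=E/(\sigma\sqrt N)$. We use the following standard facts.

First, $\|Z\|_\infty\le3$ wpa1 (\citealt{YBK}, after embedding $Z$ in a square matrix).

Second, the empirical distribution of the eigenvalues of $Z'Z$ converges in probability to $\mu$ \citep{MP}. The law $\mu$ is supported in $[0,4]$ and has no atom at zero.\footnote{For $\gamma=0$ it is the point mass at one, and convergence follows from $T^{-1}\E\|Z'Z-I\|_2^2\to0$.} For $w>0$ put
\[
 m(w)=\int\frac{d\mu(y)}{y+w},\qquad\widetilde m(w)=\gamma m(w)+\frac{1-\gamma}w,\qquad d(w)=\int\frac{y\,d\mu(y)}{y+w}\in(0,1).
\]
The Marchenko--Pastur equation can be written as
\begin{align}\label{MPeq}
 w\,m\,\widetilde m=d,\qquad\text{or equivalently}\qquad w\,d=(1-d)(1-\gamma d).
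\end{align}

Third, if $z$ is a row or column of $Z$ and $H$ is non-random and symmetric, then
\begin{align}\label{qf}
 \E\,z'Hz=\Tr H/N,\qquad\Var(z'Hz)\le C\|H\|_2^2/N^2 .
\end{align}

Fourth, the span of the functions $y\mapsto(y+w)^{-1}$, $w>0$, is dense in $C[0,M]$ for every $M$, and hence in $L^1[0,M]$. Indeed, its closure contains all positive powers of $(y+1)^{-1}$, so the Stone--Weierstrass theorem applies. We refer to this as the density property.

Finally, let $\varrho_\tau(y)=1/(2\max(\sqrt y,\tau))$, the derivative of $y\mapsto g_\tau(\sqrt y)$. Then $\varrho_{\tau_n}\to\varrho_\tau$ in $L^1[0,M]$, also when $\tau=0$.

\begin{lemma}\label{lem:phi}
For each $\theta\ge0$ there is a function $\xi_\theta:[0,\infty)\to[0,1]$, equal to one on $[4,\theta^2)$ and to zero beyond $\theta^2+4$, such that
\begin{align}\label{xi}
 \int\frac{\xi_\theta(y)}{y+w}\,dy=\log(1+\theta^2d(w)),\qquad\phi(\theta)=\int\xi_\theta(y)\varrho_\tau(y)\,dy .
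\end{align}
Formula \eqref{phi0} holds for $\tau=0$. Moreover:
\begin{itemize}
\item[(i)] $\phi(\theta)/\theta^2\to a/2>0$ as $\theta\to0$.
\item[(ii)] $\phi$ is even and 1-Lipschitz, and $\phi(\theta)-a\sqrt{1+\theta^2}$ is convex.
\item[(iii)] $\phi\le g_{c_0}$ for some $c_0>0$, and $\phi(\theta)-\theta$ has a finite limit as $\theta\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
We have $J_k(\ell)J_k(\ell)'=H_k+(\ell^2-1)e_1e_1'$. Here $H_k$ is tridiagonal, with diagonal $1+\gamma$, off-diagonal $\sqrt\gamma$ and spectrum in $[0,4]$. Let $\xi_{k,\theta}(y)$ be the number of eigenvalues above $y$ of $H_k+\theta^2e_1e_1'$, minus that number for $H_k$. This is Krein's spectral shift function. By interlacing it takes values in $\{0,1\}$. It is one on $[4,\theta^2)$ and zero beyond $\theta^2+4$. The determinant formula for a rank-one update gives
\[
 \int\frac{\xi_{k,\theta}(y)}{y+w}\,dy=\log(1+\theta^2d_k),\qquad d_k=e_1'(H_k+w)^{-1}e_1 .
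\]
By Schur complements $d_k=1/(w+1+\gamma-\gamma d_{k-1})$, with $d_0=0$. So $d_k$ increases to the fixed point in $(0,1)$, which is $d(w)$ by \eqref{MPeq}. By the density property, $\xi_{k,\theta}$ has a weak-$*$ limit $\xi_\theta$ in $L^\infty$. The bracket in \eqref{phi} equals $\int\xi_{k,\theta}\varrho_\tau$, so \eqref{xi} follows.

Since $\varrho_0(y)=\frac1\pi\int_0^\infty(y+u^2)^{-1}du$, for $\tau=0$ we have $\phi(\theta)=\frac1\pi\int_0^\infty\log(1+\theta^2d(u^2))\,du$. By \eqref{MPeq}, $d(u^2)>x$ if and only if $u^2<(1-x)(1-\gamma x)/x$, for $x\in(0,1)$. Fubini's theorem gives \eqref{phi0}.

For $\tau=0$, monotone convergence gives $\phi(\theta)/\theta^2\to\frac1\pi\int_0^\infty d(u^2)\,du=a/2$. For $\tau>0$, the measures $\theta^{-2}\xi_\theta(y)\,dy$ converge weakly to $y\,d\mu(y)$ by \eqref{xi} and the density property, and $\varrho_\tau$ is continuous. This proves (i).

By \eqref{phi} and Lemma~\ref{lem:basic}(i), $\phi(\theta)=\Psi(\sqrt{1+\theta^2})$ with $\Psi$ convex and 1-Lipschitz on $[1,\infty)$. Part (i) says that $\Psi'(1+)=a$. So $\Psi(\ell)-a\ell$ is convex and non-decreasing, which gives (ii).

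For small $c_0$, part (i) gives $\phi\le g_{c_0}$ on $[0,c_0]$, and the Lipschitz bound extends this to all $\theta$. Lastly, $\phi(\theta)-\theta$ is non-increasing, and it is bounded below because $\phi(\theta)\ge g_\tau(\theta)-g_\tau(2)$ by \eqref{xi}.
\end{proof}

\begin{lemma}\label{lem:diffuse}
Let $D$ be non-random with $\|D\|_2=O(1)$. Then $g_{\tau_n}(Z+D)-g_{\tau_n}(Z)=O_P(1)$. If also $\|D\|_\infty\to0$, this difference equals $\frac a2\|D\|_2^2+o_P(1)$.
\end{lemma}

\begin{proof}[\bf Proof]
Centering the rows and columns of $D$ does not increase its norms, and changes it by at most $2\|D\|_\infty$ in nuclear norm. We may thus assume $D\mathbf 1=0$ and $D'\mathbf 1=0$. By Lemma~\ref{lem:perm}, $\langle W_{\tau_n}(Z),D\rangle=O_P(\|D\|_\infty)$. It remains to prove both claims for $\Rem_{\tau_n}(Z,D)$.

\# \underline{Step 1: Small singular values.} For $x>0$, let $Q_1(x)$ and $Q_2(x)$ be the spectral projectors of $ZZ'$ and $Z'Z$ for the interval $[0,x^2]$. Let $z_t$ be the columns of $Z$, and put $H_t=x^2(x^2+\sum_{s\ne t}z_sz_s')^{-1}\preceq I$. Then $\Tr Q_1(x)\le2\Tr H_t$ for each $t$. By Schur complements,
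\[
 \Tr Q_2(x)\le2\Tr\big[x^2(x^2+Z'Z)^{-1}\big]=2\sum_t\frac{x^2}{x^2+z_t'H_tz_t}.
\]
Given $H_t$, the event $z_t'H_tz_t<\Tr H_t/(2N)$ has probability at most $C/\Tr H_t$, by \eqref{qf} and Chebyshev's inequality. Therefore
\begin{align}\label{wegner}
 \E[\Tr Q_1(x)\Tr Q_2(x)]\le4\sum_t\E\frac{x^2\Tr H_t}{x^2+z_t'H_tz_t}\le CNT\Big(x^2+\frac1N\Big).
\end{align}
For a $k\times k$ projector $Q$, the average of $\Pi Q\Pi'$ over all permutations acts on $\mathbf 1^\perp$ as a scalar, which is at most $\Tr Q/(k-1)$. Averaging over row and column permutations of $Z$, we get from \eqref{wegner}
\begin{align}\label{corner}
 \E\|Q_1(x)DQ_2(x)\|_2^2\le C(x^2+1/N).
\end{align}

\# \underline{Step 2: An upper bound on the remainder.} Write $H_{jk}$ for the entries of an $N\times T$ matrix $H$ in complete bases of left and right singular vectors of $Z$. Let $s_j=s_j(Z)$, with $s_j=0$ for $j>T$. For every $v\ge0$ and every $H$, with the convention $0/0=0$,
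\begin{align}\label{onesided}
 \Rem_v(Z,H)\le\frac12\sum_{j,k}\frac{H_{jk}^2}{s_k},\qquad
 \Rem_v(Z,H)\le\frac12\sum_{j,k}\frac{H_{jk}^2}{s_j},\qquad
 \Rem_v(Z,H)\le2\|H\|_1 .
\end{align}
To see this for $v>0$, note that $y\mapsto g_v(\sqrt y)$ is concave. So $g_v(A)$ is a concave function of $A'A$, and also of $AA'$. The first two bounds are its tangent bounds at $Z'Z$ and $ZZ'$. They extend to $v=0$ by taking limits. The third follows from Lemma~\ref{lem:basic}(i).

Put $\eta=N^{-3/4}$ and $\omega_{jk}=\max(s_j,s_k,\eta)$, and define a random norm by $|H|^2=\sum H_{jk}^2/\omega_{jk}$. Split $H=H^0+H^++H^-$. Here $H^0=Q_1(\eta)HQ_2(\eta)$, the matrix $H^+$ holds the other entries with $s_k\ge s_j$, and $H^-$ holds the rest. By convexity, $\Rem_v(Z,H)$ is at most the average of its values at $3H^+$, $3H^-$ and $3H^0$. Apply the three bounds in \eqref{onesided} in this order, and use $2\|H^0\|_1\le\eta\Tr Q_2(\eta)+\|H^0\|_2^2/\eta$. This gives
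\[
 \Rem_v(Z,H)\le\eta\Tr Q_2(\eta)+\tfrac32|H|^2 .
\]
Since $\Tr Q_2\le\Tr Q_1$, \eqref{wegner} shows that $\E[\eta\Tr Q_2(\eta)]^2\to0$. Hence, wpa1,
\begin{align}\label{quad}
 0\le\Rem_v(Z,H)\le1+\tfrac32|H|^2\qquad\text{for all }v\ge0\text{ and all }H.
\end{align}
Next, let
\[
 \Omega=\sum_{j,k}D_{jk}^2\,\omega_{jk}^{-4/3}=\frac43\int_\eta^\infty x^{-7/3}\|Q_1(x)DQ_2(x)\|_2^2\,dx .
\]
Using \eqref{corner} for $x\le1$ and $\eta^{-4/3}=N$, we find $\E\,\Omega\le C$. By H\"older's inequality, $|D|^2\le\|D\|_2^{1/2}\Omega^{3/4}=O_P(1)$. With \eqref{quad} this proves the first claim. Assume from now on that $\|D\|_\infty\to0$.

\# \underline{Step 3: Polynomials.} For an even polynomial $p$, let $\Rem[p]=p(Z+D)-p(Z)-\frac d{dv}p(Z+vD)\big|_{v=0}$. We claim that
\begin{align}\label{poly}
 \Rem[p]=\tfrac12\|D\|_2^2\int\sqrt y\,p'(\sqrt y)\,d\mu(y)+o_P(1).
\end{align}
It suffices to take $p(s)=s^{2k}$ and to expand $\Tr[((Z+D)'(Z+D))^k]$. Terms of degree at least three in $D$ are $O_P(\|D\|_2^2\|D\|_\infty)$. Quadratic terms in which $D$ appears twice, or $D'$ appears twice, have the form $\Tr(A_iA_j)$ with $A_i=Z(Z'Z)^iD'$. A row permutation of $Z$ turns $A_i$ into $\Pi A_i$, so these terms are $o_P(1)$ by Lemma~\ref{lem:perm}. The other quadratic terms sum to
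\[
 k\sum_{i+j=k-1}\Tr\big[(ZZ')^iD(Z'Z)^jD'\big].
\]
Apply the last bound of Lemma~\ref{lem:perm} to row permutations with $B=D(Z'Z)^jD'$, and then to column permutations with $B=D'D$. In both cases $\|B\|_2=o_P(1)$. Each trace thus equals $\widetilde\mu_i\mu_j\|D\|_2^2+o_P(1)$, where $\mu_j$ and $\widetilde\mu_i$ are the moments of $\mu$ and of $\gamma\mu+(1-\gamma)\delta_0$. Expanding $wm\widetilde m=d$ in powers of $1/w$ gives $\sum_{i+j=k-1}\widetilde\mu_i\mu_j=\mu_k$. This proves \eqref{poly}.

\# \underline{Step 4: The case $\tau>0$.} We use that the remainder is monotone in the second derivative of the loss, as in the trace formula of \cite{Kop}. Given $\epsilon>0$, choose even polynomials $p_\pm$ with $\int_0^4(p_+''-p_-'')\le\epsilon$ and with $p_-''\le g_{\tau_n}''\le p_+''$ almost everywhere on $[-4,4]$ for all large $n$. The functions $g_{\tau_n}-p_-$ and $p_+-g_{\tau_n}$ are even and convex on $[-4,4]$. So they are convex on matrices of spectral norm at most $4$, and wpa1
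\[
 \Rem[p_-]\le\Rem_{\tau_n}(Z,D)\le\Rem[p_+].
\]
Since $|p_\pm'-g_\tau'|\le\epsilon$ on $[0,4]$ and $a=\int\sqrt y\,g_\tau'(\sqrt y)\,d\mu$, the second claim follows from \eqref{poly}.

\# \underline{Step 5: The case $\tau=0$.} Fix $\epsilon>0$. Let $Q_1^+$ be the spectral projector of $ZZ'$ for $(0,4\epsilon^2]$, and put $D_1=(I-Q_1^+)D(I-Q_2(2\epsilon))$. The matrices $Z$ and $Z+D_1$ are block diagonal with respect to these projectors, and differ in one block only. For large $n$ we have $\tau_n\le\epsilon$ and $\|D\|_\infty\le\epsilon$. All singular values of that block are then at least $\epsilon$ for both matrices. As $g_{\tau_n}-g_\epsilon$ is constant on $[\epsilon,\infty)$,
\begin{align}\label{same}
 \Rem_{\tau_n}(Z,D_1)=\Rem_\epsilon(Z,D_1).
\end{align}
In the singular bases, $D_1$ arises from $D$ by setting some entries to zero. So $|D_1|\le|D|$, and $|D-D_1|^2\le\|D-D_1\|_2^{1/2}\Omega^{3/4}$. Since $\Tr Q_1^+\le\Tr Q_2(2\epsilon)$, averaging over permutations as in Step~1 gives
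\[
 \limsup_n\E\|D-D_1\|_2^2\le C\mu([0,4\epsilon^2]),
\]
which tends to zero with $\epsilon$.

A convex function with values in $[0,M]$ on a ball of radius $\rho+1$ is $M$-Lipschitz on the concentric ball of radius $\rho$. By \eqref{quad}, therefore, wpa1
\[
 \sup_{v\ge0}\big|\Rem_v(Z,D)-\Rem_v(Z,D_1)\big|\le\big[1+\tfrac32(|D|+1)^2\big]\,|D-D_1| .
\]
With \eqref{same}, this shows that $\Rem_{\tau_n}(Z,D)-\Rem_\epsilon(Z,D)$ tends to zero in probability as first $n\to\infty$ and then $\epsilon\to0$. Step~4 applies to $\Rem_\epsilon(Z,D)$, and $a$ is continuous in $\tau$. This completes the proof.
\end{proof}

The next lemma is a standard isotropy statement; compare \cite{BMP}. We include the proof to cover $\gamma=0$ and the mixed form.

\begin{lemma}\label{lem:iso}
Fix $w>0$ and let $G=(Z'Z+w)^{-1}$. For non-random unit vectors $x,y$ of matching dimensions, each of the following is $o_P(1)$:
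\[
 x'Gy-m(w)\,x'y,\qquad x'(ZZ'+w)^{-1}y-\widetilde m(w)\,x'y,\qquad x'ZGy .
\]
\end{lemma}

\begin{proof}[\bf Proof]
Let $z_i'$ be the rows of $Z$. Let $Z_i$ and $G_i$ be $Z$ and $G$ with $z_i$ set to zero, and put $c_i=1/(1+z_i'G_iz_i)\in(0,1]$. Then $G=G_i-c_iG_iz_iz_i'G_i$ and $Gz_i=c_iG_iz_i$. We use the Efron--Stein inequality $\Var F\le\sum_i\E(F-F_i)^2$, valid for any $F_i$ that does not depend on $z_i$.

Deleting a row changes the trace of the resolvent by at most $1/w$, so $\Var\Tr G_i\le CN$. With \eqref{qf} this gives $\Var c_i\le\Var(z_i'G_iz_i)\le C/N$. Up to sign, deleting row $i$ changes $x'Gy$ and $x'ZGy$ by
\[
 c_i(x'G_iz_i)(z_i'G_iy)\qquad\text{and}\qquad c_i(x_i-x'Z_iG_iz_i)(z_i'G_iy).
\]
By \eqref{qf}, $\E(v'z_i)^4\le C\|v\|^4/N^2$ for fixed $v$. So both forms have variance $O(1/N)$.

For the means, use
\[
 x'y=w\,x'Gy+\sum_ic_i(x'z_i)(z_i'G_iy),\qquad x'ZGy=\sum_ix_ic_i\,z_i'G_iy .
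\]
Replacing each $c_i$ by $\E c_1$ changes the expectations by $O(N^{-1/2})$. Hence $\E\,x'ZGy\to0$, and $\E\,x'Gy=m_n\,x'y+O(N^{-1/2})$ uniformly in $x$ and $y$, for some scalar $m_n$. Averaging over an orthonormal basis shows that $m_n\to m(w)$. The same argument applied to $Z'$ gives the statement on $ZZ'$.
\end{proof}

\begin{lemma}\label{lem:spike}
Let $B$ and $D$ be non-random, with $\rank(B)\le k$ for a fixed $k$ and $\|D\|_\infty\to0$. Then $g_{\tau_n}(Z+D+B)-g_{\tau_n}(Z+D)=\phi(B)+o_P(1)$.
\end{lemma}

\begin{proof}[\bf Proof]
Put $A=Z+D$. Write $B=U\Theta V'$ with $\Theta=\diag(\theta_1,\dots,\theta_k)$, $\theta_j=s_j(B)$ and $U'U=V'V=I_k$. We first reduce to a determinant of fixed size, as in \cite{BGN}. For $u=\sqrt w$ let
\[
 \mathcal M(A)=\begin{pmatrix}uI&A\\-A'&uI\end{pmatrix},\qquad
 \mathcal M(A)^{-1}=\begin{pmatrix}u(AA'+w)^{-1}&-A(A'A+w)^{-1}\\(A'A+w)^{-1}A'&u(A'A+w)^{-1}\end{pmatrix}.
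\]
The inverse has spectral norm at most $1/u$, so $\|\mathcal M(A)^{-1}-\mathcal M(Z)^{-1}\|_\infty\to0$. With $\mathcal U=\diag(U,V)$, Lemma~\ref{lem:iso} gives $\mathcal U'\mathcal M(A)^{-1}\mathcal U\to_P\diag(u\widetilde mI_k,umI_k)$. Since $\det\mathcal M(A)=u^{N-T}\det(A'A+w)$,
\begin{align*}
 \frac{\det((A+B)'(A+B)+w)}{\det(A'A+w)}
 &=\det\Big[I+\begin{pmatrix}0&\Theta\\-\Theta&0\end{pmatrix}\mathcal U'\mathcal M(A)^{-1}\mathcal U\Big]\\
 &=(1+o_P(1))\prod_j(1+\theta_j^2d(w)).
\end{align*}
The last step uses \eqref{MPeq}. It also holds for unbounded $\theta_j$, as one sees by dividing rows $j$ and $k+j$ by $1+\theta_j$.

Define
\[
 \chi(y)=\#\{j:s_j(A+B)^2>y\}-\#\{j:s_j(A)^2>y\}-\sum_{j\le k}\xi_{\theta_j}(y).
\]
By interlacing $|\chi|\le2k$. The determinant formula and \eqref{xi} give $\int\chi(y)(y+w)^{-1}dy\to_P0$ for each $w>0$. Since $\int_0^\infty|\varrho_{\tau_n}-\varrho_\tau|\to0$, it remains to show that $\int\chi\varrho_\tau\to_P0$.

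Pass to a subsequence along which each $\theta_j$ converges or tends to infinity, and let $\mathcal J$ index the divergent ones. Each entry of $U'ZV$ has mean zero and variance $1/N$, so $U'AV=o_P(1)$. Lemma~\ref{lem:basic}(iv) then gives $s_j(A+B)-\theta_j=o_P(1)$ for $j\in\mathcal J$. For a large constant $M$, all other squared singular values of $A+B$ and of $A$ lie below $M$ wpa1, and $\xi_{\theta_j}$ vanishes beyond $M$ for $j\notin\mathcal J$. Hence, wpa1,
\[
 \int_M^\infty\frac{|\chi(y)|}{\sqrt y}\,dy\le\sum_{j\in\mathcal J}\Big(2|s_j(A+B)-\theta_j|+\frac4{\theta_j}\Big)=o_P(1).
\]
We may therefore restrict the integrals of $\chi$ against $(y+w)^{-1}$ and $\varrho_\tau$ to $[0,M]$. There the density property gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:add}]
It suffices to argue along a subsequence on which $s_r(B)\to\theta_r$ for each $r>R_0$. Then $\sum_{r>R_0}\theta_r^2<\infty$. Choose $k_n\to\infty$ so slowly that $\sum_{R_0<r\le k_n}|s_r(B)^2-\theta_r^2|\to0$.

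For fixed $k>R_0$, split the singular value decomposition as $B=B_1+H+D$, over the ranges $r\le k$, $k<r\le k_n$ and $r>k_n$. Then $\|D\|_2=O(1)$ and $\|D\|_\infty\to0$. By Lemma~\ref{lem:phi}(i), $\phi(D)=\frac a2\|D\|_2^2+o(1)$. Lemmas~\ref{lem:diffuse} and~\ref{lem:spike} now give
\[
 g_{\tau_n}(Z+B-H)-g_{\tau_n}(Z)=\phi(B)-\phi(H)+o_P(1).
\]
Here $\phi(H)\le C\|H\|_2^2$, and $\|H\|_2^2\to\sum_{r>k}\theta_r^2$, which is small for large $k$.

To restore $H\ne0$, consider the convex function $F(v)=g_{\tau_n}(Z+B+vH/\|H\|_2)$. Let $L$ consist of the first $R_0$ terms of $B$. By Lemma~\ref{lem:basic}(iii) and the first claim of Lemma~\ref{lem:diffuse}, $F(v)=g_{\tau_n}(L)+g_{\tau_n}(Z)+O_P(1)$ for $v\in\{-1,0,1\}$. This bound is uniform in $k$, because that claim holds for every sequence with bounded Frobenius norm. By convexity, when $\|H\|_2\le1$,
\[
 |F(-\|H\|_2)-F(0)|\le\|H\|_2\max_\pm|F(\pm1)-F(0)|=\|H\|_2\,O_P(1).
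\]
Letting $n\to\infty$ and then $k\to\infty$ proves the proposition.
\end{proof}

Put $L=\Gamma_0/(\sigma\sqrt N)$ and $\Phi_n(h)=\phi(L-h\cdot\Xb)-\phi(L)$.

\begin{lemma}\label{lem:Phi}
Let Assumption~\ref{ass:iid} hold. On every ball in $\R^K$:
\begin{itemize}
\item[(i)] $\Phi_n$ is bounded and strongly convex, uniformly in $n$.
\item[(ii)] If $s_{R_0}(L)\to\infty$ or $R_0=0$, then $\Phi_n(h)=\phi(h\cdot\Xb^\perp)-h'b+o(1)$ uniformly in $h$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
\# \underline{Part (i):} Boundedness follows from Lemma~\ref{lem:basic}(iii) and $\phi(\theta)\le C\theta^2$. By Lemma~\ref{lem:phi}(ii), it suffices to prove strong convexity with $p(s)=\sqrt{1+s^2}$ in place of $\phi$.

Let $\|h\|\le\rho$, $B=L-h\cdot\Xb$ and $A=\alpha\cdot\Xb$ with $\|\alpha\|=1$. For symmetric matrices $\mathcal B$ and $\mathcal A$, written in an eigenbasis of $\mathcal B$ with eigenvalues $x_j$, the Daleckii--Krein formula reads
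\[
 \frac{d^2}{dv^2}\,p(\mathcal B+v\mathcal A)\Big|_{v=0}=\sum_{j,k}\frac{p'(x_j)-p'(x_k)}{x_j-x_k}\,\mathcal A_{jk}^2 ,
\]
with $p''(x_j)$ in place of the quotient if $x_j=x_k$. We apply it to $\mathcal B=\left(\begin{smallmatrix}0&B\\B'&0\end{smallmatrix}\right)$ and $\mathcal A=\left(\begin{smallmatrix}0&A\\A'&0\end{smallmatrix}\right)$, and keep the terms with $|x_j|,|x_k|\le M$. This gives
\[
 \frac{d^2}{dv^2}\,p(B+vA)\Big|_{v=0}\ge(1+M^2)^{-3/2}\|P_1AP_2\|_2^2,
\]
where $P_1$ and $P_2$ are the spectral projectors of $BB'$ and $B'B$ for $[0,M^2]$. Since $I-P_1\preceq BB'/M^2$ and $\M_{\lambda_0}L=0$, we have $\|\M_{\lambda_0}(I-P_1)\|_\infty\le\rho C_X/M$. The same bound holds for $(I-P_2)\M_{f_0}$. Hence
\[
 \|P_1AP_2\|_2\ge\|(P_1AP_2)^\perp\|_2\ge\|A^\perp\|_2-2\rho C_X^2/M,
\]
which is at least $c/2$ for large $M$.

\# \underline{Part (ii):} The case $R_0=0$ is trivial. Otherwise put $D=h\cdot\Xb$ and $L_1=L-D^\parallel$. Lemma~\ref{lem:basic}(ii) gives $\phi(L-D)\ge\phi(L_1)+\phi(D^\perp)$.

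For the reverse inequality, Lemma~\ref{lem:basic}(iv) shows that the first $R_0$ singular values of $L-D$ contribute $\phi(L_1)+o(1)$. Write $L-D$ in blocks $B_{ij}$, in bases adapted to $\lambda_0$ and $f_0$. It differs from $\diag(0,B_{22}-B_{21}B_{11}^{-1}B_{12})$ by a matrix of rank $R_0$. Thus $s_{R_0+j}(L-D)\le s_j(B_{22}-B_{21}B_{11}^{-1}B_{12})$. Since $\|B_{21}B_{11}^{-1}B_{12}\|_1\to0$, the remaining singular values contribute at most $\phi(D^\perp)+o(1)$.

Finally, $\phi(L_1)-\phi(L)=\|L_1\|_1-\|L\|_1+o(1)$ by Lemma~\ref{lem:phi}(iii). The deterministic bound \eqref{onesided}, applied to the $R_0\times R_0$ blocks with $v=0$, shows that this equals $-\langle UV',D\rangle+o(1)=-h'b+o(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:exact}]
The vector $\widehat h=\sqrt T(\widehat\beta_\psi-\beta_0)/\sigma$ minimizes the convex function
\[
 F_n(h)=g_{\tau_n}(Z+L-h\cdot\Xb)-g_{\tau_n}(Z+L).
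\]
The vector $h^\circ=\sqrt T(\beta^\circ-\beta_0)/\sigma$ is the unique minimizer of $\Phi_n$, which is coercive and strictly convex. By Proposition~\ref{prop:add}, $F_n(h)-\Phi_n(h)=o_P(1)$ for each $h$.

By Lemma~\ref{lem:Phi}(i), every subsequence has a further subsequence along which $\Phi_n$ converges locally uniformly to a strictly convex function $\Phi$. For convex functions, pointwise convergence in probability implies uniform convergence in probability on compact sets \citep{Pollard}. So $F_n\to\Phi$ in that sense. There are two cases.
\begin{itemize}
\item[(A)] $\Phi$ has a minimizer $h^*$. It is unique, so $\widehat h\to_Ph^*$ and $h^\circ\to h^*$ by convexity.
\item[(B)] $\Phi$ has no minimizer. For each closed ball there is then a point at which $\Phi$ is strictly below its minimum over the ball. Hence $\|\widehat h\|\to_P\infty$.
\end{itemize}

\# \underline{Part (i):} Theorem~\ref{th:all}(a) gives $\widehat h=O_P(1)$. So case (A) holds along every such subsequence, and both claims follow.

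\# \underline{Part (ii):} Along a subsequence there are $\kappa_n\to0$ and unit vectors $\alpha_n\to\alpha$ such that $A_n=\alpha_n\cdot\Xb$ satisfies $g_{\kappa_n}(A_n^\perp)<\|A_n^\parallel\|_1+\kappa_n$. Choose an orthogonal $R_0\times R_0$ matrix $O$ with $\langle O,U'A_nV\rangle=\|A_n^\parallel\|_1$, and replace $\Gamma_0$ by $\sqrt{NT}\,UOV'$. The non-zero singular values of $L$ now equal $\sqrt T/\sigma\to\infty$.

Fix $\rho>0$. Once $\kappa_n\le c_0/\rho$, Lemmas~\ref{lem:Phi}(ii) and~\ref{lem:phi}(iii) give
\[
 \Phi_n(\rho\alpha_n)\le\rho\big[g_{c_0/\rho}(A_n^\perp)-\|A_n^\parallel\|_1\big]+o(1)\le\rho\kappa_n+o(1).
\]
Any limit $\Phi$ therefore satisfies $\Phi(\rho\alpha)\le0$ for all $\rho>0$. A convex function on $\R^K$ with a unique minimizer has bounded sublevel sets. So we are in case (B).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:bias}]
By Lemma~\ref{lem:Phi}(ii), the convex functions $\phi(h\cdot\Xb^\perp)-h'b$ have the same subsequential limits $\Phi$ as $\Phi_n$. Case (A) holds, so their minimizers exist for large $n$ and converge to the same $h^*$ as $\widehat h$. This is the first claim.

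Since $0\le\phi(h\cdot\Xb^\perp)\le C\|h\|^2$, we have $h^*=0$ exactly when $b\to0$ along the subsequence. If $\|\Xb_k^\perp\|_\infty\to0$ for all $k$, then Lemma~\ref{lem:phi}(i) gives $\phi(h\cdot\Xb^\perp)=\frac a2h'\Sigma h+o(1)$, and \eqref{bias} follows.
\end{proof}

\end{document}
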